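\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf On the Gain Margin of Multivariable Extremum Seeking Control using Fast Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how large the integral gains of FFT-based extremum seeking can be, for noise-free static maps and in-phase demodulation. The cost may be separable, or it may be coupled if the dither amplitudes are proportional to the square roots of the gains. Let $\gamma$ be the window length times a bound on the gain-weighted Hessian, and let $D$ be the smallest spacing of the dither bins. For positive definite quadratic costs we give a necessary and sufficient condition for local exponential stability. Its worst case is exactly $\gamma<\gamma_D=2D^2\sin^2(\pi/2D)$. For possibly nonconvex costs satisfying the Polyak--\L{}ojasiewicz inequality, an exponentially decaying dither gives exponential convergence to a minimizer if $\gamma<\gamma_D\sqrt{1-4/(3D^2)}$ and $D\ge2$. For $D=1$ the limit is $\sqrt{11/3}$, and for convex costs it is the optimal value $2$. Convergence is global with two measurements per update. With one measurement per update it holds in the same gain range, provided the dither decays slowly and the window is long enough for the given initial error. The limits involve neither a condition number nor the number of inputs. They tend to $\pi^2/2$ as $D$ grows, and no choice of bins exceeds this value.
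\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) optimizes a plant from measurements of its cost alone. A dither is added to the input, the response is demodulated to estimate the gradient, and an integrator moves the input downhill \cite{krstic}. The integral gain sets the speed of the search, so it is important to know how large it may be.

For plants with many inputs, Krishnamoorthy \cite{source} proposed to read all the partial derivatives from the fast Fourier transform (FFT) of the last $N$ cost samples. The main theorem of that paper concerns a separable cost $J=\sum_i\xi_i(u_i)$ with $|\xi_i''|\le\bar H_i$ and $\alpha_1\le \xi_i'(u_i)/(u_i-u_i^*)\le\alpha_2$, where $\alpha_1>0$. It asserts that $u_i\to u_i^*$ for gains in the range
\begin{equation}\label{Eq:old}
0<K_i<\frac{\alpha_1}{\alpha_2 N\bar H_i\, d},\qquad d>1 .
\end{equation}
The proof follows Hunnekens et al.\ \cite{hunnekens} in treating the window as a delay and applying a Razumikhin argument. The range shrinks with the ratio $\alpha_2/\alpha_1$, coupled costs are excluded, and no rate is given. The argument also omits the bias caused by a finite dither and the leakage caused by a moving input. Appendix~\ref{app} shows that, with a constant dither, the first can prevent exact convergence and the second can prevent global convergence, however small the gain is.

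Explicit gain bounds for other ESC schemes have since been obtained by constructive averaging \cite{zhu}. Exact convergence has been obtained with decaying dithers \cite{yilmaz}. The recent discrete-time result of Jbara, Fridman and Yang \cite{jbara} combines the two. It is semi-global and is stated for quadratic maps. Its conditions are only sufficient: in the delay-free example there, the certified gain is more than a hundred times smaller than the one found by simulation.

A second related line of work concerns incremental aggregated gradient methods, which also average old gradient information \cite{gurbuz,feyz}. Those results assume that each stored term is the gradient of a component function. The terms stored by the FFT are rank-one projections of the gradient, which in general are not gradients. Moreover, a bound that uses only the length of the delay cannot reflect the choice of frequencies.

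The main contribution of this paper is a gain range that is determined by the spacing $D$ of the dither bins and is optimal or close to optimal. Define
\begin{equation}\label{Eq:constants}
\gamma_D=2D^2\sin^2\frac{\pi}{2D},\qquad
\Gamma_1=\sqrt{\frac{11}{3}},\qquad
\Gamma_D=\gamma_D\sqrt{1-\frac{4}{3D^2}}\quad(D\ge2).
\end{equation}
Both sequences increase to $\pi^2/2$. For the costs considered in \cite{source}, Theorem~\ref{thm:main} replaces \eqref{Eq:old} by
\begin{equation}\label{Eq:new}
0<K_i<\frac{\Gamma_D}{N\bar H_i}
\end{equation}
and proves exact exponential convergence of the sampled closed loop. We use in-phase demodulation, noise-free measurements and a decaying dither. The result is global with two measurements per update. With one measurement it requires slow decay and a sufficiently long window. It also covers coupled nonconvex costs that have a bounded Hessian and satisfy the Polyak--\L{}ojasiewicz (PL) inequality, if the amplitudes are matched to the gains.

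Theorem~\ref{thm:quad} solves the quadratic case exactly and shows that $\Gamma_D$ cannot be replaced by any number above $\gamma_D$. For convex costs and $D=1$, Theorem~\ref{thm:main} reaches this limit. The number $\pi^2/2$ is known as the stability limit of the scalar equation $\dot x(t)=-\gamma\int_{t-1}^tx$; see, e.g., \cite{nakata}. Here it is obtained as the limiting gain margin of the nonlinear multivariable loop, with all interaction between the channels included.

\section{Extremum seeking control using Fast Fourier Transform (FFT)}

Consider a static map $J:\R^n\to\R$ whose values are measured without noise. The tuning parameters are the window length $N$, the gains $K_i>0$, the amplitudes $a_i>0$ and the frequencies $\omega_i$. Write $K=\operatorname{diag}(K_i)$, $A=\operatorname{diag}(a_i)$, $s_k=[\sin\omega_1k,\dots,\sin\omega_nk]^\T$, and
\[
\beta_i=\frac{a_i^2}{NK_i},\qquad \beta=\min_i\beta_i,\qquad B=\sum_{i=1}^n\beta_i .
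\]
From here on, subscripts $k$ and $m$ on signals denote time.

\begin{assume}\label{asm:blocks}
The inputs can be partitioned into blocks $u^{(b)}$ such that $J(u)=\sum_b\xi_b(u^{(b)})$ and $\beta_i$ takes a single value $\beta^{(b)}$ on each block.
\end{assume}

For a separable cost this places no restriction on the tuning. For an arbitrary cost it is met, with one block, by choosing $a_i$ proportional to $\sqrt{K_i}$.

\begin{assume}\label{asm:smooth}
The map $J$ is $C^2$, $J^*:=\inf J>-\infty$, and for some $\gamma>0$
\[
N\,\big\|K^{1/2}\nabla^2J(u)K^{1/2}\big\|\le\gamma\qquad\forall u\in\R^n .
\]
\end{assume}

For convergence rates we also use the PL inequality \cite{polyak}: for some $\mu\in(0,\gamma]$,
\begin{equation}\label{Eq:PL}
N\,\nabla J(u)^\T K\,\nabla J(u)\ge2\mu\,(J(u)-J^*)\qquad\forall u\in\R^n .
\end{equation}
The costs of \cite{source} satisfy these conditions with $\gamma=N\max_iK_i\bar H_i$ and $\mu=N\min_iK_i\,\alpha_1^2/\alpha_2$.

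The dither at time $m$ is $\rho_mAs_m$, where $\rho_m=e^{-\lambda\max(m,0)/N}$ and $\lambda\ge0$. At time $k$ the window holds data $Y_{k,m}$, $k-N<m\le k$, formed from either single or paired measurements:
\begin{align}
Y_{k,m}&=\frac{J(u_m+\rho_mAs_m)}{\rho_k},\tag{S}\\
Y_{k,m}&=\frac{J(u_m+\rho_mAs_m)-J(u_m-\rho_mAs_m)}{2\rho_m}.\tag{P}
\end{align}
Starting from arbitrary $u_{-N+1},\dots,u_0$, the gradient estimate and the integral controller are
\begin{equation}\label{Eq:loop}
\widehat{\nabla J}_k=\frac2N A^{-1}\sum_{m=k-N+1}^kY_{k,m}\,s_m,\qquad u_{k+1}=u_k-K\,\widehat{\nabla J}_k,\qquad k\ge0 .
\end{equation}

\begin{remark}
Scheme (S) with $\lambda=0$ is the scheme of \cite{source} with in-phase demodulation. Indeed, the $i$th entry of the estimate is $\re(\mathcal J/\mathcal U_i)$, where $\mathcal J$ and $\mathcal U_i$ are the FFT coefficients at $\omega_i$ of the cost and of the $i$th dither. In \cite{source} the estimate is written as a magnitude with a sign taken from the phases. The two forms agree when the response is in phase or in antiphase with the dither. Our theorems concern \eqref{Eq:loop}.
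\end{remark}

\begin{remark}
The two optional changes to the scheme are known devices. The exponentially decaying dither comes from unbiased ESC \cite{yilmaz}, and paired measurements come from stochastic approximation \cite{kiefer,spall}.
\end{remark}

\section{Stability Analysis}

\begin{assume}[Dither bins]\label{asm:dither}
$\omega_i=2\pi l_i/N$ for distinct integers $0<l_i<N/2$.
\end{assume}

This is the no-leakage condition of \cite[Theorem~1]{source}. Put $\Lambda_0=\{\pm l_1,\dots,\pm l_n\}$ and $\Lambda=\Lambda_0+N\Z$. The \emph{spacing} $D\ge1$ is the smallest distance between two elements of $\Lambda$.

Let $\phi_m=\sqrt2\,s_m$. For sums over any $N$ consecutive indices, any matrix $Q$ and any scalars $\eta_m$,
\begin{equation}\label{Eq:orth}
\begin{gathered}
\sum\phi_m=0,\qquad \sum(\phi_m^\T Q\phi_m)\phi_m=0,\\
\frac1N\sum\phi_m\phi_m^\T=I,\qquad \Big|\frac1N\sum\eta_m\phi_m\Big|\le\max|\eta_m| .
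\end{gathered}
\end{equation}
The first two hold because the summands are odd and $N$-periodic. The third is orthogonality of the sinusoids, and the fourth follows from it by Cauchy--Schwarz.

For $l\equiv\pm l_i\pmod N$, let $\varepsilon_l$ be $\pm1/(\jj\sqrt2)$ times the $i$th unit vector, where $\jj^2=-1$. Then, for any complex numbers $z_l$,
\begin{equation}\label{Eq:frame}
\phi_m=\sum_{l\in\Lambda_0}\varepsilon_le^{2\pi\jj lm/N},\qquad \sum_{l\in\Lambda_0}\varepsilon_l\varepsilon_l^*=I,\qquad \Big|\sum_{l\in\Lambda_0}z_l\varepsilon_l\Big|^2\le\sum_{l\in\Lambda_0}|z_l|^2 .
\end{equation}

We first scale out the gains and amplitudes. Set
\[
x=(NK)^{-1}Au,\qquad F(x)=\sum_b\beta^{(b)}\xi_b(u^{(b)}),\qquad F^*=\inf F .
\]
By Assumption~\ref{asm:blocks}, $\nabla F=A\nabla J$ and $\nabla^2F=NK^{1/2}\nabla^2J\,K^{1/2}$. Also $F-F^*\ge\beta(J-J^*)$. Since $\|\nabla^2F\|\le\gamma$, a gradient step of size $1/\gamma$ shows that
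\begin{equation}\label{Eq:descent}
|\nabla F|^2\le2\gamma(F-F^*).
\end{equation}
If \eqref{Eq:PL} holds, it holds for each block separately. To see this, move the other blocks along minimizing sequences, on which their gradients tend to zero. Summing with the weights $\beta^{(b)}$ then gives $|\nabla F|^2\ge2\mu(F-F^*)$.

Measure time in windows, $t_k=k/N$. Let $x(t)$ be the piecewise linear function with $x(t_k)=x_k$, where $x_{-N}:=x_{-N+1}$. Put $g(t)=\nabla F(x(t))$ and $g_k=g(t_k)$, and define the window operator
\[
(Sh)(t)=\frac1N\sum_{t-1<t_m\le t}\phi_m\phi_m^\T h(t_m).
\]
Then \eqref{Eq:loop} is exactly
\begin{equation}\label{Eq:normal}
\dot x=-Sg-d,\qquad d(t)=d_k:=\frac2N\sum_{m=k-N+1}^k\big(Y_{k,m}-s_m^\T g_m\big)s_m\quad\text{on }[t_k,t_{k+1}).
\end{equation}

The spacing enters through the following comparison with a lattice.

\begin{lemma}[Comparison with a lattice]\label{lem:pack}
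Let $\{\nu_l\}$ be nonzero real numbers at mutual distance at least $2\pi D$, and suppose that a point $\nu_*$ of least modulus is positive. Put $\psi=\min\{\nu_*/(2D),\pi/2\}$. If $f\ge0$ is nonincreasing in $|\nu|$ on each of the half-lines $\nu\ge\pi D$ and $\nu\le-\pi D$, then
\[
\sum_lf(\nu_l)\le\sum_{p\in\Z}f\big(2D(\psi+\pi p)\big).
\]
\end{lemma}
\begin{proof}
Suppose $\nu_*\le\pi D$. For $p\ge1$, the $p$th point to the right of $\nu_*$ is at least $\nu_*+2\pi Dp\ge\pi D$. The $p$th point to the left is at most $\nu_*-2\pi Dp\le-\pi D$. If instead $\nu_*>\pi D$, the $p$th point on either side of the origin has modulus at least $(2p-1)\pi D$. In both cases the sums compare term by term.
\end{proof}

We evaluate lattice sums with the partial fraction expansion of $\csc^2$ and its derivatives:
\begin{equation}\label{Eq:sums}
\sum_{p\in\Z}\frac{\sin^2\psi}{(\psi+\pi p)^2}=1,\quad
\sum_{p\in\Z}\frac{\sin^2\psi}{(\psi+\pi p)^3}=\cot\psi,\quad
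\sum_{p\in\Z}\frac{\sin^2\psi}{(\psi+\pi p)^4}=\cot^2\psi+\frac13 .
\end{equation}

Suppose first that $J$ is a positive definite quadratic. Shift its minimizer to the origin and let $H=\nabla^2F$. Under (P) we have $d=0$. Under (S) with $\lambda=0$, \eqref{Eq:orth} gives $d_k=\frac2N\sum_m(J(u_m)-J^*)s_m$, which is quadratic in the state. Hence
\begin{equation}\label{Eq:linear}
x_{k+1}=x_k-\frac1{N^2}\sum_{m=k-N+1}^k\phi_m\phi_m^\T Hx_m
\end{equation}
is the closed loop in the first case and its linearization in the second. It therefore decides global exponential stability for (P) and local exponential stability for (S).

\begin{theorem}[Maximum gain for quadratic costs]\label{thm:quad}
Let Assumption~\ref{asm:dither} hold, let $H$ be symmetric positive definite, and define
\[
M_{km}=\frac1N\Big(1-\frac{2|k-m|}{N}\Big)\phi_k^\T H\phi_m,\qquad 0\le k,m<N .
\]
\begin{enumerate}[(i)]
\item System \eqref{Eq:linear} is exponentially stable if and only if $\lambda_{\max}(M)<2$.
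\item For exponential stability, $\|H\|<\gamma_D$ is sufficient and $\|H\|<\pi^2/2$ is necessary.
\item For every $D\ge1$ and $\gamma>\gamma_D$ there are a dimension $n$ and a dither of spacing $D$ for which \eqref{Eq:linear} with $H=\gamma I$ has a solution that does not tend to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The system is $N$-periodic. Its nonzero Floquet multipliers are the numbers $z\neq0$ for which it has a nonzero solution with $x_{k+N}=zx_k$. The value $z=1$ does not occur. For a periodic solution the sum in \eqref{Eq:linear} is constant and hence zero, so $x$ is constant, and then $Hx=0$ by \eqref{Eq:orth}.

Let $z\ne0,1$, and write $c_m=\phi_m^\T Hx_m$. The increments \eqref{Eq:linear} and the condition $x_N=zx_0$ are together equivalent to
\[
x_k=-\frac1N\sum_{m=0}^{N-1}\Big[\frac{(k-m)_+}{N}-\frac{(m-k)_+}{Nz}+\frac1{z-1}\Big]\phi_mc_m,\qquad0\le k\le N .
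\]
Put $P_{km}=\phi_k^\T H\phi_m/N$ and $L_{km}=P_{km}(k-m)_+/N$. Then $P\succeq0$, $L$ is strictly lower triangular, and $M=P-2(L+L^\T)$. Applying $\phi_k^\T H$ shows that $z\ne0,1$ is a multiplier exactly when
\[
Q(z)=(z-1)\big(z(I+L)-L^\T\big)+zP
\]
is singular. Note that $Q(-1)=2I-M$.

The matrix $Q$ is the characteristic matrix of the recursion
\begin{equation}\label{Eq:lifted}
(I+L)\delta_r-L^\T\delta_{r-1}+P\mathbf c_r=0,\qquad\delta_r=\mathbf c_{r+1}-\mathbf c_r,
\end{equation}
in $\mathbb C^N$, which can be solved forward because $I+L$ is invertible. Define
\[
W_r=(\mathbf c_{r+1}+\mathbf c_r)^*P(\mathbf c_{r+1}+\mathbf c_r)+\delta_r^*(2I-M)\delta_r .
\]
Multiplying \eqref{Eq:lifted} by $4(\delta_r+\delta_{r-1})^*$ and taking real parts gives
\begin{equation}\label{Eq:energy}
W_r-W_{r-1}=-2|\mathbf c_{r+1}-\mathbf c_{r-1}|^2 .
\end{equation}

Let $\lambda_{\max}(M)<2$, and suppose $Q(z)\mathbf c=0$ with $\mathbf c\neq0$, $|z|\ge1$ and $z\ne1$. For $\mathbf c_r=z^r\mathbf c$ we have $W_0>0$, and \eqref{Eq:energy} reads $(|z|^2-1)W_0=-2|z^2-1|^2|\mathbf c|^2$. This forces $z=-1$. But $Q(-1)$ is nonsingular, so all multipliers lie in the open unit disc.

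Conversely, let \eqref{Eq:linear} be exponentially stable. Then each root of $\det Q$ equals $1$ or lies in the open unit disc. In particular $2$ is not an eigenvalue of $M$. Each real solution of \eqref{Eq:lifted} is the sum of a decaying solution and a polynomial solution $\mathbf p_\ell r^\ell+\dots+\mathbf p_0$. The terms of order $r^\ell$ give $P\mathbf p_\ell=0$. If $\ell\ge1$, those of order $r^{\ell-1}$ give $\ell(I+L-L^\T)\mathbf p_\ell+P\mathbf p_{\ell-1}=0$, and multiplying by $\mathbf p_\ell^\T$ yields $\mathbf p_\ell=0$. So $\mathbf c_r$ converges to a point of $\ker P$, and $W_r\to0$.

Since $W_r$ is nonincreasing, $W_0\ge0$ for all initial data. Taking $\mathbf c_1=-\mathbf c_0$ gives $M\preceq2I$, and therefore $\lambda_{\max}(M)<2$.

(ii) For $|t|\le1$ we have $1-2|t|=\sum_{p\in\Z}w_pe^{\jj\pi(2p+1)t}$, where $w_p=4/(\pi^2(2p+1)^2)$. For $\mathbf c\in\mathbb C^N$ put $b_p=N^{-1/2}\sum_{m=0}^{N-1}c_me^{-\jj\pi(2p+1)m/N}$. This sequence is $N$-periodic, and $\mathbf c\mapsto(b_0,\dots,b_{N-1})$ is unitary. By \eqref{Eq:frame},
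\begin{equation}\label{Eq:Mform}
\mathbf c^*M\mathbf c=\sum_{p\in\Z}w_p\,\eta_p^*H\eta_p,\qquad\eta_p=\sum_{l\in\Lambda_0}b_{p-l}\,\varepsilon_l ,
\end{equation}
and consequently
\[
\mathbf c^*M\mathbf c\le\|H\|\sum_{r=0}^{N-1}|b_r|^2\sum_{l\in\Lambda}w_{r+l}.
\]
Here $w_{r+l}=4/\nu_l^2$ with $\nu_l=\pi(2r+1)+2\pi l$, and $|\nu_l|\ge\pi$. Apply Lemma~\ref{lem:pack}, after reflecting the points if necessary. We have $\psi\ge\pi/(2D)$, so \eqref{Eq:sums} bounds the inner sum by $1/(D^2\sin^2\psi)\le2/\gamma_D$. Thus $\lambda_{\max}(M)\le2\|H\|/\gamma_D$.

For a lower bound, let $v$ be a unit eigenvector of $H$ with eigenvalue $\|H\|$. Take $b_{-l}=\varepsilon_l^*v$ for $l\in\Lambda_0$, and $b=0$ on the other residues. Then $|\mathbf c|=1$ and $\eta_0=v$, so $\lambda_{\max}(M)\ge4\|H\|/\pi^2$. Both claims now follow from (i).

(iii) Take $n\ge2$, $l_i=D(n+i)$ and $N=D(6n+1)$. Let $b_{\pm l_i}=\pm1$, and $b=0$ on the other residues, so that $|\mathbf c|^2=2n$. If $|r|<i\le n-|r|$, the $i$th entry of $\eta_{Dr}$ has squared modulus $2$. By \eqref{Eq:Mform} and \eqref{Eq:sums},
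\[
\lambda_{\max}(M)\ge\gamma\sum_{r\in\Z}w_{Dr}\Big(1-\frac{2|r|}n\Big)_+\ \longrightarrow\ \gamma\sum_{r\in\Z}w_{Dr}=\frac{2\gamma}{\gamma_D}>2
\]
as $n\to\infty$. For large $n$ there is therefore a multiplier of modulus at least one.
\end{proof}

For nonquadratic costs the Hessian varies along the trajectory and mixes the frequencies. We handle this with quadratic inequalities for $S$, in the tradition of the Popov criterion and of integral quadratic constraints \cite{megretski}. They rest on one scalar inequality.

\begin{lemma}\label{lem:scalar}
Let $D\ge2$ and $y(\alpha)=\sin(\alpha/D)/\sin(\pi/2D)$. For $\alpha\in(0,D\pi/2]\setminus\pi\Z$ and $\tau=\cot\alpha$,
\[
y^4(1+\tau^2)+4yy'\tau\ge1 .
\]
\end{lemma}
\begin{proof}
The function $y$ is increasing and concave, with $y(0)=0$ and $y(\pi/2)=1$. If $y\le1/2$, then $\alpha\le\pi/4$. Using $\sin(2\alpha/D)\ge(2/D)\sin\alpha$, we get
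\[
4yy'\tau=\frac{2\sin(2\alpha/D)\cot\alpha}{D\sin^2(\pi/2D)}\ge\frac{16}{\pi^2}\cos\alpha>1 .
\]
If $y\ge1/2$, then $y^4-1-4y(y-1)=(y-1)^2(y^2+2y-1)\ge0$. By concavity, $y-1\ge(\alpha-\pi/2)\,y'\ge-y'\arctan\tau$. Hence
\[
y^4(1+\tau^2)+4yy'\tau-1\ge y^4\tau^2+4yy'(\tau-\arctan\tau).
\]
The right side is nonnegative if $\tau\ge0$. If $\tau<0$, then $\alpha>\pi/2$, so $y\ge1$ and $y'\le y/\alpha\le y$. The claim then follows from $|\tau-\arctan\tau|=\int_0^{|\tau|}\frac{r^2}{1+r^2}\,dr\le\tau^2/4$.
\end{proof}

Below, $W^{1,2}$ is the space of locally absolutely continuous $h:\R\to\R^n$ with $h,\dot h\in L^2$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product.

\begin{lemma}[Bounds on the window operator]\label{lem:window}
Let Assumption~\ref{asm:dither} hold. Put $q=4$ if $D=1$, and $q=8\gamma_D$ if $D\ge2$. For every $h\in W^{1,2}$:
\begin{enumerate}[(a)]
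\item For any weights $\theta_m\in[0,1]$,
\[
\Big|\frac1N\sum_{t-1<t_m\le t}\theta_m\phi_m\phi_m^\T\big(h(t)-h(t_m)\big)\Big|\le\int_{t-1}^t|\dot h| .
\]
In particular $|h(t)-Sh(t)|\le\int_{t-1}^t|\dot h|$.
\item $-\langle\dot h,Sh\rangle\le\frac12\|\dot h\|^2$.
\item $\Gamma_D^2\|Sh\|^2\le\|\dot h\|^2+q\langle h,Sh\rangle$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector in (a) equals $\int_{t-1}^t\Pi(t')\dot h(t')\,dt'$, where $\Pi(t')=\frac1N\sum_{t-1<t_m\le t'}\theta_m\phi_m\phi_m^\T$. By \eqref{Eq:orth}, $0\preceq\Pi\preceq I$, which proves (a). It follows that $S$ is bounded from $W^{1,2}$ to $L^2$. We may therefore assume that $h$ is smooth with compact support.

\emph{Passage to the frequency domain.} Let $\mathcal H(\nu)=\int h(t)e^{-\jj\nu t}dt$. For $\Omega\notin2\pi\Z$ and $l\in\Lambda$, put $\nu_l=\Omega+2\pi l$ and $G_l=\varepsilon_l^*\mathcal H(\nu_l)$. Poisson summation and \eqref{Eq:frame} give
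\[
\mathcal C(\Omega):=\frac1N\sum_{m\in\Z}\phi_m^\T h(t_m)e^{-\jj\Omega t_m}=\sum_{l\in\Lambda}G_l .
\]
This function has period $2\pi N$, and the Fourier transform of $Sh$ is
\[
\frac{1-e^{-\jj\nu}}{\jj\nu}\sum_{l\in\Lambda_0}\mathcal C(\nu-2\pi l)\,\varepsilon_l .
\]
Set $Z=(1-e^{-\jj\Omega})\mathcal C/\jj$ and $\tau=\cot(\Omega/2)$, so that $\mathcal C=Z(\tau+\jj)/2$. Write $\int_\Omega$ for $\frac1{2\pi}\int_0^{2\pi N}d\Omega$. Plancherel's theorem and \eqref{Eq:frame}, with the frequency axis cut into intervals of length $2\pi N$, give
\begin{align*}
\|\dot h\|^2&=\int_\Omega\sum_{l\in\Lambda}\nu_l^2|G_l|^2, &
-\langle\dot h,Sh\rangle&=\int_\Omega2\sin^2(\Omega/2)\,|\mathcal C|^2,\\
\langle h,Sh\rangle&=\int_\Omega\re\sum_{l\in\Lambda}\frac{\bar G_lZ}{\nu_l}, &
\|Sh\|^2&\le\int_\Omega\sum_{l\in\Lambda}\frac{|Z|^2}{\nu_l^2}.
\end{align*}
Since $\Lambda\subset\Z$, \eqref{Eq:sums} gives $\sum_l\nu_l^{-2}\le1/(4\sin^2(\Omega/2))$. Together with $|\mathcal C|^2\le\sum_l\nu_l^{-2}\sum_l\nu_l^2|G_l|^2$, this proves (b).

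\emph{Reduction of (c) to a sum over the bins.} For any $\zeta\in\mathbb C$, completing the square gives
\[
\nu_l^2|G_l|^2+q\re\frac{\bar G_lZ}{\nu_l}\ge2\re(\bar G_lZ\zeta)-\frac{|Z|^2}{\nu_l^2}\Big|\zeta-\frac q{2\nu_l}\Big|^2 .
\]
Sum over $l$ and use $2\bar{\mathcal C}Z=|Z|^2(\tau-\jj)$. It suffices to find, for each $\Omega$, a number $\zeta$ such that
\begin{equation}\label{Eq:dual}
\sum_{l\in\Lambda}f(\nu_l)\le\re\big((\tau-\jj)\zeta\big),\qquad f(\nu)=\frac1{\nu^2}\Big(\Big|\zeta-\frac q{2\nu}\Big|^2+\Gamma_D^2\Big).
\end{equation}

\emph{Replacing the bins by a lattice.} We bound the left side of \eqref{Eq:dual} by the sum of $f$ over $2D(\psi+\pi\Z)$. If $D=1$, take $\psi=\Omega/2$. The lattice then contains every $\nu_l$.

If $D\ge2$, we may assume that a point $\nu_*$ of least modulus is positive, because \eqref{Eq:dual} is invariant under $(\nu_l,\tau,\zeta)\mapsto(-\nu_l,-\tau,-\bar\zeta)$. For $|\nu|\ge\pi D$,
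\begin{align*}
-\frac{\nu^3}2f'(\nu)&=\Big|\zeta-\frac q{2\nu}\Big|^2-\frac q{2\nu}\re\Big(\zeta-\frac q{2\nu}\Big)+\Gamma_D^2\\
&\ge\Gamma_D^2-\frac{q^2}{16\nu^2}\ge\gamma_D^2\Big(\frac23-\frac1{\pi^2}\Big)>0 .
\end{align*}
So Lemma~\ref{lem:pack} applies for every $\zeta$, with $\psi=\min\{\nu_*/(2D),\pi/2\}$.

\emph{Evaluation on the lattice.} For every $D$, our choice of $q$ gives $\Gamma_D^2+q^2/(48D^2)=\gamma_D^2$. By \eqref{Eq:sums}, the lattice sum therefore equals $\Sigma\,(|\zeta-\zeta_0|^2+\gamma_D^2)$, where
\[
\zeta_0=\frac{q\cot\psi}{4D},\qquad\Sigma=\frac1{4D^2\sin^2\psi}=\frac1{2\gamma_Dy^2},\qquad y=\frac{\sin\psi}{\sin(\pi/2D)} .
\]
Choose $\zeta=\zeta_0+(\tau+\jj)/(2\Sigma)$. Then \eqref{Eq:dual} holds if $\tau\zeta_0+(1+\tau^2)/(4\Sigma)\ge\Sigma\gamma_D^2$, that is, if
\begin{equation}\label{Eq:final}
y^4(1+\tau^2)+\frac{q}{2D\gamma_D}\,y^2\tau\cot\psi\ge1 .
\end{equation}
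If $D=1$, the left side is $\sin^2\psi+\cos^2\psi=1$. If $D\ge2$ and $\nu_*>\pi D$, then $\cot\psi=0$ and $y\ge1$. If $D\ge2$ and $\nu_*\le\pi D$, then $\tau=\cot(\nu_*/2)=\cot(D\psi)$, and \eqref{Eq:final} is Lemma~\ref{lem:scalar} with $\alpha=D\psi$.
\end{proof}

From now on $\Gamma$ stands for $\Gamma_D$, except that $\Gamma=2$ when $D=1$ and $J$ is convex. Thus $\Gamma\le\gamma_D<5$. We measure the state by
\[
E(t)=F(x(t))-F^*+\int_{t-1}^t|\dot x|^2,\qquad E_k=E(t_k).
\]
By \eqref{Eq:descent} and $|\dot g|\le\gamma|\dot x|$, for $\gamma<5$ we have
\begin{equation}\label{Eq:history}
\max_{[t-1,t]}|g|\le9\sqrt{E(t)},\qquad\int_{t-1}^t|\dot g|^2\le25E(t).
\end{equation}

Lemma~\ref{lem:window} applies to square integrable signals, and $g$ is not yet known to be one. We therefore stop the trajectory at a finite time and continue its gradient with a linear loop that is stable by Theorem~\ref{thm:quad}.

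\begin{lemma}[Effect of the estimation error]\label{lem:iss}
For each $\epsilon>0$ there are constants $C_0$, $C_2$ and $\sigma\in(0,1/5]$ with the following property. Let Assumptions~\ref{asm:blocks}--\ref{asm:dither} hold with $\gamma\le\Gamma-\epsilon$. Then every solution of \eqref{Eq:normal} satisfies
\begin{equation}\label{Eq:diss}
E(T)+\int_{T_0}^T\big(|g|^2+|\dot x|^2\big)\le C_0\Big(E(T_0)+\int_{T_0}^T|d|^2\Big),\qquad0\le T_0\le T .
\end{equation}
If \eqref{Eq:PL} also holds, then
\begin{equation}\label{Eq:iss}
E(t)\le C_2\Big(e^{-2\sigma\mu t}E_0+\int_0^te^{-2\sigma\mu(t-t')}|d(t')|^2dt'\Big),\qquad t\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
In this proof $C$ denotes constants that depend only on $\epsilon$. Let $R^2=E(T_0)+\int_{T_0}^T|d|^2$.

Define a continuous function $h$ as follows. It vanishes before $T_0-2$, is affine on $[T_0-2,T_0-1]$, equals $g$ on $[T_0-1,T]$, and solves $\dot h=-\gamma Sh$ after $T$. After $T$ its samples obey \eqref{Eq:linear} with $H=\gamma I$. Since $\gamma<\gamma_D$, they decay exponentially, and so $h\in W^{1,2}$. By \eqref{Eq:history} and Lemma~\ref{lem:window}(a), the norms of $h$, $\dot h$ and $Sh$ on $(-\infty,T_0]$ are at most $CR$.

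In the rest of the proof, norms and inner products are taken over $[T_0,\infty)$. Redefine $d=0$ after $T$, and put $v=Sh+d$. On $[T_0,T]$ we have $v=-\dot x$ and $\dot h=-\nabla^2F(x)\,v$. After $T$ we have $\dot h=-\gamma v$. Hence, by Lemma~\ref{lem:window}(a) and \eqref{Eq:descent},
\begin{gather}
\|\dot h\|\le\gamma\|v\|,\qquad\|h-v\|\le\|\dot h\|+CR,\label{Eq:f1}\\
\langle h,v\rangle=F(x(T_0))-F(x(T))+\frac{|g(T)|^2}{2\gamma}\le F(x(T_0))-F^*\le R^2 .\label{Eq:f2}
\end{gather}

We claim that $\|\dot h\|\le CR$. If $\Gamma=\Gamma_D$, then Lemma~\ref{lem:window}(c), \eqref{Eq:f1} and \eqref{Eq:f2} give
\[
\Gamma^2\|v-d\|^2\le\gamma^2\|v\|^2+q\langle h,v-d\rangle+CR^2\le\gamma^2\|v\|^2+CR\|v\|+CR^2 .
\]
Since $\|d\|\le R$ and $\Gamma^2-\gamma^2\ge\epsilon$, we get $\|v\|\le CR$, and the claim follows.

If $J$ is convex and $\Gamma=2$, then $0\preceq\nabla^2F\preceq\gamma I$ gives $|\dot h|^2\le-\gamma\,\dot h^\T v$ almost everywhere on $[T_0,\infty)$. By Lemma~\ref{lem:window}(b),
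\[
\|\dot h\|^2\le\frac\gamma2\|\dot h\|^2+\gamma R\|\dot h\|+CR^2 ,
\]
and the claim follows because $1-\gamma/2\ge\epsilon/2$.

In both cases $\|h\|^2+\|v\|^2=\|h-v\|^2+2\langle h,v\rangle\le CR^2$. Together with $F(x(T))\le F(x(T_0))+\|h\|\|v\|$, this proves \eqref{Eq:diss}.

The passage to exponential decay follows Datko's argument \cite{datko}. Since $\mu<5$, the PL inequality and \eqref{Eq:diss} give $\int_{T_0}^TE\le C_1R^2/\mu$, with $C_1$ depending only on $\epsilon$. We may assume $C_0,C_1\ge1$. Take $T-T_0=\Delta:=eC_0C_1/\mu$. Apply \eqref{Eq:diss} on $[t,T]$ and average over $t\in[T_0,T]$. The result is
\[
E(T_0+\Delta)\le e^{-1}E(T_0)+(C_0+1)\int_{T_0}^{T_0+\Delta}|d|^2 .
\]
Iterate this, and use \eqref{Eq:diss} on the last incomplete interval. This gives \eqref{Eq:iss} with $2\sigma\mu=1/\Delta$, so that $\sigma=1/(2eC_0C_1)\le1/5$.
\end{proof}

To state the main result, put
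\[
\Psi=\Big(\sum_{i=1}^n\frac1{\sin^2(\omega_i/2)}\Big)^{1/2},\qquad
V(t)=e^{-\sigma\mu t}E_0+\frac{B^2}\mu\,e^{-\min\{2\lambda,\sigma\mu\}t}.
\]

\begin{theorem}[Stability]\label{thm:main}
Consider the scheme \eqref{Eq:loop} under Assumptions~\ref{asm:blocks}--\ref{asm:dither}. Let $\gamma\le\Gamma-\epsilon$ for some $\epsilon>0$, where $\Gamma=\Gamma_D$ is given by \eqref{Eq:constants}, or $\Gamma=2$ if $D=1$ and $J$ is convex. There are constants $C,\sigma>0$, depending only on $\epsilon$, such that the following hold.
\begin{enumerate}[(i)]
\item \emph{Paired measurements.} Under (P) and \eqref{Eq:PL}, for every initial window and every $\lambda\ge0$,
\begin{equation}\label{Eq:rate}
\beta\,\big(J(u_k)-J^*\big)\le E_k\le C\,V(k/N)\qquad\forall k\ge0 .
\end{equation}
Without \eqref{Eq:PL}, we still have $\nabla J(u_k)\to0$ if $\lambda>0$.
\item \emph{Single measurements.} Under (S) and \eqref{Eq:PL}, the bound \eqref{Eq:rate} holds provided that
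\begin{equation}\label{Eq:region}
0\le\lambda\le\frac\mu C,\qquad N\ge\frac{C\,\Psi}{\beta}\sqrt{\frac{V(0)}\mu}.
\end{equation}
\item \emph{Exact convergence.} Whenever \eqref{Eq:rate} holds with $\lambda>0$, $u_k$ converges exponentially to a minimizer of $J$. If $J$ is quadratic and $\lambda=0$, then (i) and (ii) hold with $B$ replaced by $0$ in $V$, and the same conclusion follows.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $C_2$ and $\sigma$ from Lemma~\ref{lem:iss}, so that $\sigma\mu\le1$. For $t'\le t$ we have $V(t')\le e^{\sigma\mu(t-t')}V(t)$. Hence, for any $C_3>0$ and $C_4=C_2(1+eC_3/\sigma)$, \eqref{Eq:iss} gives the implication
\begin{equation}\label{Eq:boot}
|d_m|^2\le C_3\mu V(t_m)\ \text{ for }0\le m<k\quad\Longrightarrow\quad E_k\le C_4V(t_k).
\end{equation}
By Taylor's theorem and Assumption~\ref{asm:smooth},
\[
J(u_m\pm\rho_mAs_m)=J(u_m)\pm\rho_ms_m^\T g_m+r_m^\pm,\qquad|r_m^\pm|\le\tfrac12\gamma B\rho_m^2 .
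\]

(i) Under (P), $Y_{k,m}-s_m^\T g_m=(r_m^+-r_m^-)/(2\rho_m)$. By \eqref{Eq:orth}, $|d_k|\le\gamma B\rho_{k-N}$. Therefore $|d_k|^2\le25e\,\mu V(t_k)$, and \eqref{Eq:boot} gives \eqref{Eq:rate}.

If $\lambda>0$, then $d$ is square integrable whether or not \eqref{Eq:PL} holds. By \eqref{Eq:diss}, so are $g$ and $\dot g$, and hence $g(t)\to0$.

(ii) Take $C\ge2/\sigma$, so that $2\lambda\le\sigma\mu\le1$. With sums over the current window,
\[
d_k=\frac2{N\rho_k}\sum J(u_m)s_m+\frac1N\sum\Big(\frac{\rho_m}{\rho_k}-1\Big)\phi_m\phi_m^\T g_m+\frac2{N\rho_k}\sum r_m^+s_m .
\]
Every sum of consecutive vectors $s_m$ has norm at most $\Psi$, and the sum over the whole window is zero. Along the interpolated trajectory, $\frac d{dt}J=\sum_i(\partial_iF)\,\dot x_i/\beta_i$. Summation by parts and \eqref{Eq:history} therefore give
\[
\Big|\sum J(u_m)s_m\Big|\le\frac\Psi\beta\int_{t_k-1}^{t_k}|g||\dot x|\le\frac{9\Psi}{\beta}E_k .
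\]
Since $0\le\rho_m/\rho_k-1\le2\lambda$, Lemma~\ref{lem:window}(a) bounds the second term of $d_k$ by
\[
2\lambda\Big(|g_k|+\int_{t_k-1}^{t_k}|\dot g|\Big)\le28\lambda\sqrt{E_k}.
\]
By \eqref{Eq:orth}, the third term is at most $e\gamma B\rho_k$. So there is an absolute constant $C_5$ such that
\begin{equation}\label{Eq:dk}
|d_k|^2\le C_5\Big[\Big(\frac{\Psi^2E_k}{N^2\beta^2\rho_k^2}+\lambda^2\Big)E_k+B^2\rho_k^2\Big].
\end{equation}

Take $C_3=C_5+1$, and suppose the premise of \eqref{Eq:boot} holds for some $k$. It is vacuous for $k=0$. Because $2\lambda\le\sigma\mu$, we have $V(t_k)\le V(0)\rho_k^2$ and $B^2\rho_k^2\le\mu V(t_k)$. Inserting $E_k\le C_4V(t_k)$ and \eqref{Eq:region} into \eqref{Eq:dk} gives
\[
|d_k|^2\le C_5\Big[\frac{C_4(C_4+5)}{C^2}+1\Big]\mu V(t_k)\le C_3\mu V(t_k),
\]
provided $C^2\ge C_5C_4(C_4+5)$. By induction the premise holds for all $k$. Taking also $C\ge C_4$ proves \eqref{Eq:rate}.

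(iii) Let $J$ be quadratic and $\lambda=0$. Then $r_m^+=r_m^-$, and $\sum r_m^+s_m=0$ by \eqref{Eq:orth}. The terms containing $B$ are thus absent from the proofs of (i) and (ii).

In this case, or when $\lambda>0$, $V$ decays exponentially. So does $\int_{t_k}^\infty|\dot x|\le\sum_{p\ge1}E_{k+pN}^{1/2}$. Hence $u_k$ converges exponentially, and by \eqref{Eq:rate} its limit has cost $J^*$.
\end{proof}

\begin{remark}[Semi-global convergence with single measurements]
Hold the input at $u_0$ while the first window is filled, so that $E_0=F(x_0)-F^*$. Now replace $N$ by a multiple, keeping the frequencies, the amplitudes and the products $NK_i$ fixed. This leaves $\gamma$, $\mu$, $\beta$, $\Psi$ and $V(0)$ unchanged, and it increases $\Gamma$. Every $u_0$ therefore satisfies the second condition in \eqref{Eq:region} once the window is long enough.
\end{remark}

\begin{remark}[Optimality]
By Theorem~\ref{thm:quad}(iii), Theorem~\ref{thm:main} becomes false if $\Gamma$ is replaced by any number above $\gamma_D$, even for separable quadratic costs. The constant $2$ for convex costs with $D=1$ is thus optimal. In the remaining cases the optimal constant lies in $[\Gamma_D,\gamma_D]$, and we do not determine it.
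\end{remark}

In summary, Theorem~\ref{thm:quad} locates the loss of stability for quadratic costs. Theorem~\ref{thm:main} shows that, in the worst case over dithers of spacing $D$, passing to nonconvex PL costs lowers this limit by a relative amount of at most $O(D^{-2})$.

\section{Case Example: Gains for the wind farm dither}

Table~\ref{tab} lists the two constants. Most of the benefit of separating the bins is already obtained at $D=3$.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
Spacing $D$ & 1 & 2 & 3 & 5 & 10 & $\infty$\\
\midrule
Guaranteed limit $\Gamma$ & 1.91 (2 if convex) & 3.26 & 4.15 & 4.64 & 4.86 & $\pi^2/2$\\
Upper limit $\gamma_D$ & 2 & 4 & 4.5 & 4.77 & 4.89 & $\pi^2/2$\\
\bottomrule
\end{tabular}
\caption{Limits on $\gamma$, truncated to two decimals. The corresponding limit in \eqref{Eq:old} is below $\alpha_1/\alpha_2\le1$.}\label{tab}
\end{table}

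The wind farm study in \cite{source} uses $N=128$, equal amplitudes, and the bins $6,11,17,31,39,47$. Their spacing is $D=5$. Apply this dither with a common gain $K$ to any $C^2$ cost that satisfies the PL inequality and $\|\nabla^2J\|\le\bar H$. Assumption~\ref{asm:blocks} then holds even if the inputs are coupled.

The gain condition of Theorem~\ref{thm:main} is met when $K\bar H\le0.0362$. The range \eqref{Eq:old}, which applies only to separable costs, ends below $K\bar H=0.0079\,\alpha_1/\alpha_2$. For $\alpha_2/\alpha_1=10$, the new range is more than $46$ times as wide.

By Theorem~\ref{thm:quad}(ii), exponential stability fails for every positive definite quadratic cost with $\|\nabla^2J\|=\bar H$ once $K\bar H\ge0.0386$. The guarantee for this dither is therefore within $7\%$ of the best possible one.

\section{Conclusion}

This paper related the gain margin of FFT-based extremum seeking to the spacing of the dither bins, for separable costs and for coupled costs with matched amplitudes. Theorem~\ref{thm:quad} gave an exact stability test for quadratic costs. Theorem~\ref{thm:main} proved exponential convergence for PL costs with bounded Hessian and a decaying dither, in a gain range that is free of the condition number and of the dimension. The convergence is global with paired measurements and semi-global with single ones. The range is optimal for convex costs when $D=1$, and asymptotically optimal as $D\to\infty$. Plant dynamics and measurement noise, whose effect grows as the dither decays, were not considered.

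\begin{thebibliography}{99}
\bibitem{krstic} M. Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, pp.~595--601, 2000.
\bibitem{source} D. Krishnamoorthy, ``On the design and analysis of multivariable extremum seeking control using fast Fourier transform,'' arXiv:2104.14365, 2021.
\bibitem{hunnekens} B. Hunnekens, M. Haring, N. van de Wouw, and H. Nijmeijer, ``A dither-free extremum-seeking control approach using 1st-order least-squares fits for gradient estimation,'' in \emph{53rd IEEE Conference on Decision and Control}, 2014.
\bibitem{zhu} Y. Zhu and E. Fridman, ``Extremum seeking via a time-delay approach to averaging,'' \emph{Automatica}, vol.~135, 2022.
\bibitem{yilmaz} C. T. Yilmaz, M. Diagne, and M. Krsti\'c, ``Exponential and prescribed-time extremum seeking with unbiased convergence,'' arXiv:2401.00300.
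\bibitem{jbara} A. Jbara, E. Fridman, and X. Yang, ``Extremum seeking of static maps in the presence of unknown large time-varying delays,'' arXiv:2604.04754, 2026.
\bibitem{gurbuz} M. G\"urb\"uzbalaban, A. Ozdaglar, and P. Parrilo, ``On the convergence rate of incremental aggregated gradient algorithms,'' \emph{SIAM Journal on Optimization}, vol.~27, 2017.
\bibitem{feyz} H. R. Feyzmahdavian and M. Johansson, ``Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees,'' arXiv:2109.04522.
\bibitem{nakata} Y. Nakata, ``An explicit periodic solution of a delay differential equation,'' \emph{Journal of Dynamics and Differential Equations}, vol.~32, 2020.
\bibitem{polyak} B. T. Polyak, ``Gradient methods for the minimisation of functionals,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~3, 1963.
\bibitem{kiefer} J. Kiefer and J. Wolfowitz, ``Stochastic estimation of the maximum of a regression function,'' \emph{Annals of Mathematical Statistics}, vol.~23, 1952.
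\bibitem{spall} J. C. Spall, ``Multivariate stochastic approximation using a simultaneous perturbation gradient approximation,'' \emph{IEEE Transactions on Automatic Control}, vol.~37, 1992.
\bibitem{megretski} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Transactions on Automatic Control}, vol.~42, 1997.
\bibitem{datko} R. Datko, ``Uniform asymptotic stability of evolutionary processes in a Banach space,'' \emph{SIAM Journal on Mathematical Analysis}, vol.~3, 1972.
\end{thebibliography}

\appendix
\section{Illustrative Examples}\label{app}

Both examples use one input, scheme (S) and a constant amplitude $a$. They explain why Theorem~\ref{thm:main} asks for a decaying dither to obtain exact convergence, and for paired measurements to obtain global convergence.

\emph{A constant dither is biased.} Let $J(u)=\frac12u^2+\frac12(u-\sin u)$. Then $J'(0)=0$ and $\frac12\le J''\le\frac32$, so $J$ satisfies the hypotheses on the cost in \cite{source}, with $u^*=0$. Suppose $u_k\to0$. By \eqref{Eq:orth}, the estimate in \eqref{Eq:loop} tends to
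\[
\frac1{Na}\sum_{m=0}^{N-1}s_m\big(as_m-\sin(as_m)\big)>0 .
\]
The increments of $u_k$ then do not tend to zero, which is a contradiction. An estimate whose modulus is read from the amplitude spectrum is at least as large in modulus, so the same contradiction applies to it. The conclusion of \cite[Theorem~2]{source} therefore fails for this cost, for every gain and amplitude.

\emph{Single measurements can diverge.} Let $J(u)=u^2/2$, $N=4$ and $l_1=1$. Here $H=4K$ and $\lambda_{\max}(M)=2K$. By Theorem~\ref{thm:quad}, the minimizer is locally exponentially stable exactly when $0<K<1$. Fix such a gain. The samples $z_r=u_{2r+1}$ satisfy
\[
z_{r+1}=(1-K)z_r-Kz_{r-1}-\frac{(-1)^rK}{2a}\big(z_r^2-z_{r-1}^2\big),\qquad r\ge0 .
\]
If $|z_r|\ge\max\{2|z_{r-1}|,\,8a/K\}$, then
\[
|z_{r+1}|\ge\frac{3K}{8a}z_r^2-|z_r|\ge2|z_r| ,
\]
so this condition persists. Start with $u_m=U$ for $m\le0$. Then $z_{-1}=U$, $z_0=(1-K)U$ and $z_1=K^2(2-K)U^2/(2a)+O(U)$. For large $U$ the condition holds at $r=1$, and $|z_r|\to\infty$. Some restriction on the initial error, such as the one in \eqref{Eq:region}, is thus necessary for scheme (S).

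\end{document}
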